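# Exact Rates for Subsampled Gradients in Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning over a $\phi$-divergence ball is often scaled up by solving the inner maximization on a subsample. We ask how accurate this can be when the guarantee must hold for all datasets, and we answer for every $\phi$. The answer is an explicit function $\omega$ that measures how slowly $\phi$ can bend. With $M$ samples, the worst-case bias of the subsampled gradient has order $\omega(M^{-1/2})$. Inflating the radius does not lower this order, and no estimator has a smaller order of mean squared error. For strongly convex Lipschitz losses, the best optimality gap attainable with $W$ evaluations has order $\omega(W^{-1/2})^2$. A new method with doubling subsamples attains it, with no logarithmic factor and no dependence on the dimension or the dataset size. Every rate $W^{-1/k}$ with $k\ge1$ occurs.

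## 1 Introduction

Let $l_1,\dots,l_N$ be the losses of $N$ training points, as functions of a parameter $\theta$ in a closed convex set $\Theta\subseteq\mathbb R^d$. Write $\langle x\rangle=\frac1N\sum_n x_n$. Let $\phi:[0,\infty)\to[0,\infty]$ be convex, lower semicontinuous, finite near $1$, and zero only at $1$. For a radius $\rho>0$, the distributionally robust optimization (DRO) problem is

$$\min_{\theta\in\Theta}R(\theta),\qquad R(\theta)=\max\big\{\langle w\,l(\theta)\rangle:\ \langle w\rangle=1,\ \langle\phi(w)\rangle\le\rho\big\}.\tag{1}$$

The weight $w_n$ is the likelihood ratio of point $n$. To *cap* a divergence is to set $\phi=\infty$ above some level $b>1$.

**Subsampling the Inner Problem:** Ghosh, Squillante and Wollega (2018), henceforth GSW, draw $M$ points without replacement and solve the inner problem on them with an inflated radius $\rho+\eta$. Their Theorem 3 bounds the resulting gradient error by nearly $(1/M-1/N)^{1/2}$. Their Theorem 6 states that, for strongly convex losses, geometric growth of $M$ makes the optimality gap nearly inversely proportional to the work. These results assume strict convexity and $\rho=O(1/N)$, and their constants depend on the dataset.

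**Goal:** Subsampling is useful when $M\ll N$, and the radius need not be small: GSW experiment with $\rho=0.1$. We therefore ask what becomes of their two rates when the constants may depend on $\phi$ but not on the data.

**Related Work:** Levy et al. (2020) bound the bias of the mini-batch *value* and obtain $N$-free rates for convex losses. They show that the gradient variance is $O(1/M)$ for conditional value-at-risk (CVaR), but need not vanish for the $\chi^2$ constraint. Ghosh and Squillante (2020) remove the gradient bias by multilevel sampling, and assume a variance bound. Mehta et al. (2022) study spectral risks with strongly convex regularization. Their mini-batch guarantee has a bias term of order $1-M/N$, and their faster method makes full passes over the data.

On the statistical side, Duchi and Namkoong (2021) give rates for Cressie–Read divergences. Li (2026) shows that the difficulty of estimating the value is governed by the growth of $\phi$ at infinity. Two results suggest that curvature in the losses helps less than usual. Hu et al. (2018) obtain only a fourth-root rate for the parameter when there are finitely many groups, and Agarwal and Zhang (2022) exhibit a slow rate for empirical DRO with squared loss. We know of no earlier work that determines the gradient error or the strongly convex rate for a general $\phi$.

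**Our Contributions:** We determine both, up to constants that depend only on $\phi$. They are governed by the *local* shape of $\phi$, so divergences with the same behavior at infinity can have very different rates.

- Theorem 2 gives the exact order of the bias of the GSW estimator and shows that, without inflation, it is minimax optimal.
- Theorem 3 gives the exact tradeoff between work and optimality gap, attained by Algorithm 1.
- Proposition 4 shows that for the $\chi^2$ and Kullback–Leibler (KL) divergences, even bounded quadratic losses rule out the rate $1/W$.

Our lower bounds use radii that do not shrink with $N$, so they lie outside the hypotheses of GSW. All proofs are in the supplement.

## 2 Algorithm and Analysis

**Assumption 1.** (i) At every $\theta\in\Theta$, each $l_n$ has a gradient, or a subgradient if it is convex, with $\|\nabla l_n(\theta)\|\le G$. (ii) Each $l_n$ is $c$-strongly convex.

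We do not bound the values of the losses. Unless stated otherwise, the constants in $\gtrsim$ and $\asymp$ depend only on $\phi$.

Call $\phi$ *bounded* if it is bounded on the set where it is finite. That set is then an interval $[a,b]$ with $0\le a<1<b$, and we put $D=b+\phi(a)+\phi(b)$. Call $s\in(a,b)$ a *bend point* if $\phi$ is not affine on any neighborhood of $s$. With $\Delta_h(s)=\phi(s+h)-2\phi(s)+\phi(s-h)$, taken as $\infty$ unless $s\pm h\in[a,b]$, define

$$\omega(\delta)=\delta+\sup\big\{h\ge0:\ \Delta_h(s)\le\delta(1+|y|)\text{ for some bend point }s\text{ and some }y\in\partial\phi(s)\big\}.\tag{2}$$

For unbounded $\phi$, set $\omega\equiv1$. The function $\omega$ is nondecreasing. Since $\Delta_h(s)$ is convex in $h$ and vanishes at $h=0$,

$$\omega(t\delta)\le t\,\omega(\delta)\qquad(t\ge1).\tag{3}$$

For bounded $\phi$ and multipliers $u=(\lambda,\alpha)\in U=\mathbb R\times[0,\infty)$, let

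$$J(z,u)=\max_{s\in[a,b]}\{s(z-\lambda)-\alpha\phi(s)\}.$$

We state the algorithm for $G=c=1$, which is achieved by rescaling $\theta$ and the losses. We also take $\rho\le\max_{[a,b]}\phi$, since larger radii give the same problem. Euclidean projection is denoted by $\Pi$.

> **Algorithm 1: Subgradient Descent with Subsampled Anchors**
>
> **Given:** $\theta_0\in\Theta$ and $\beta=1/48$. For $t=0,1,2,\dots$:
>
> 1. Set $M_t=2^t$, $\delta_t=M_t^{-1/2}$, $\omega_t=\omega(\delta_t)$ and $\kappa_t=\beta\delta_t^2/\omega_t^2$.
> 2. Draw $\min\{M_t,N\}$ points without replacement. Solve their inner problem at $\theta_t$ with radius $\rho$, and let $u_t$ be its Lagrange multipliers.
> 3. Start from $(\vartheta_1,v_1)=(\theta_t,u_t)$. For $j=1,\dots,M_t$, draw an independent uniform index $n$, let $s$ attain $J(l_n(\vartheta_j),v_j)$, and set
> $$\vartheta_{j+1}=\Pi_\Theta\Big[\vartheta_j-\tfrac2{j+1}\big(\vartheta_j-\theta_t+\beta^{-1}s\nabla l_n(\vartheta_j)\big)\Big],$$
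> $$v_{j+1}=\Pi_U\Big[v_j-\tfrac2{j+1}\big(v_j-u_t+\kappa_t^{-1}(1-s,\ \rho-\phi(s))\big)\Big].$$
> 4. Set $\theta_{t+1}=\sum_{j\le M_t}j\vartheta_j\big/\sum_{j\le M_t}j$.

The growing subsample comes from GSW, the dual formulation from Ben-Tal et al. (2013), and the doubling epochs from Hazan and Kale (2010). The new element is that the subsample anchors the multipliers, with a strength $\kappa_t$ set by $\omega$.

The anchor $u_t$ may be far from the true multipliers. It is, however, an exact multiplier for the full dataset once the two constraint levels in (1) are slightly perturbed. We first measure the effect of such a perturbation, and then turn to gradients and convergence.

### 2.1 Sensitivity of the Worst-Case Weights

Let $\phi$ be bounded, and let $K=\{(m,r):m\in[a,b],\ r\ge\phi(m)\}$. For $z\in\mathbb R^N$ and $q=(m,r)\in K$, define

$$V(z,q)=\max\{\langle wz\rangle:\ \langle w\rangle=m,\ \langle\phi(w)\rangle\le r\}.$$

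Thus $R(\theta)=V(l(\theta),\bar q)$ with $\bar q=(1,\rho)$.

**Proposition 1.** *For all $z,z'\in\mathbb R^N$ and $q,q'\in K$,*

$$\big|V(z',q')-V(z,q')-V(z',q)+V(z,q)\big|\le2\,\omega(|q-q'|)\,\|z-z'\|_\infty.\tag{4}$$

*Moreover, if $w$ is optimal for $V(z,q)$, then some $w'$ optimal for $V(z,q')$ satisfies $\langle|w-w'|\rangle\le2\,\omega(|q-q'|)$.*

The proof shows that two optimal weight profiles cross at most once, and that they separate from a bend point of $\phi$. This is why (2) involves only bend points.

### 2.2 Error of the Subsampled Gradient

Let $S$ be a uniformly random set of $M$ indices. Let $(w_n)_{n\in S}$ solve the inner problem on $S$ with radius $\rho+\eta$, where $\eta\ge0$. We give equal weights to equal losses, which averaging always permits. The GSW estimator and its target are

$$\hat g=\frac1M\sum_{n\in S}w_n\nabla l_n(\theta),\qquad\mathcal G(\theta)=\{\langle w^*\nabla l(\theta)\rangle:\ w^*\text{ optimal in (1)}\}.$$

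For convex losses, $\mathcal G(\theta)\subseteq\partial R(\theta)$. For smooth losses with a unique worst case, $\mathcal G(\theta)=\{\nabla R(\theta)\}$.

In our lower bounds, a method knows $\phi$, $\rho$ and $N$. It may choose points adaptively, and it learns the whole loss function of each point it examines.

**Theorem 2.** *Consider datasets satisfying Assumption 1(i).*

*(i) If $\phi$ is bounded, then for every dataset, $\theta$, $\rho$, $\eta$ and $M<N$,*
$$\Big(\mathbb E\operatorname{dist}(\hat g,\mathcal G(\theta))^2\Big)^{1/2}\le14\,DG\;\omega\Big(\sqrt{\tfrac1M-\tfrac1N}+\eta\Big).$$

*(ii) For every $\phi$ and $M\ge M_0(\phi)$, there is a radius $\rho$ with the following property. For all large $N$ and every $\eta\ge0$, some dataset and $\theta$ have*
$$\operatorname{dist}(\mathbb E\hat g,\mathcal G(\theta))\gtrsim G\,\omega(M^{-1/2}).$$

*(iii) For every $\phi$ and $M$, there is a radius such that, for all large $N$, every estimator that examines $M$ points has worst-case root mean squared error $\gtrsim G\,\omega(M^{-1/2})$.*

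For unbounded $\phi$, the trivial error bound $2G$ matches (ii) and (iii). Part (i) requires no convexity of the losses.

### 2.3 Convergence and Optimal Work

**Theorem 3.** *Consider datasets satisfying Assumption 1, and let $W\ge4$.*

*(i) If $\phi$ is bounded, Algorithm 1 finds, within $W$ evaluations of a loss and its subgradient, a point $\hat\theta$ with*
$$\mathbb E R(\hat\theta)-\min R\le CD^2\,\frac{G^2}{c}\,\omega(W^{-1/2})^2 .$$
*Here $C$ is an absolute constant, and the bound holds for all $N$, $d$ and $\rho$.*

*(ii) For every $\phi$ and $W$, there is a radius such that, for all large $N$, every method that examines $W$ points has worst-case expected gap $\gtrsim\frac{G^2}{c}\,\omega(W^{-1/2})^2$. One-dimensional quadratic losses suffice.*

For unbounded $\phi$, every point has gap at most $2G^2/c$, which matches (ii). So for every divergence, the optimal gap has the order of the *squared* bias of the GSW estimator at $M=W$, divided by $c$.

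**Remark 1.** In general the lower bounds choose the radius. For unbounded $\phi$ they hold at every fixed radius, with constants depending on it. For bounded $\phi$, let $\rho_{\max}$ be the height at $1$ of the chord of $\phi$ over $[a,b]$; from this radius on, the divergence constraint is redundant. The lower bounds hold at every fixed $\rho<\rho_{\max}$ if (2) is restricted to $s=1$.

## 3 Results for Specific Divergences

The table lists orders of magnitude. In each bounded example, $s=1$ attains the order of $\omega$, so Remark 1 applies.

| Divergence | $\omega(\delta)$ | Gradient bias | Optimal gap |
|---|---|---|---|
| Capped, with finitely many linear pieces | $\delta$ | $M^{-1/2}$ | $W^{-1}$ |
| Dyadic interpolant of $\lvert s-1\rvert^k$, $1<k<2$ | $\delta^{1/k}$ | $M^{-1/(2k)}$ | $W^{-1/k}$ |
| Capped $\chi^2$ or capped KL | $\delta^{1/2}$ | $M^{-1/4}$ | $W^{-1/2}$ |
| Capped $\lvert s-1\rvert^k$, $k>2$ | $\delta^{1/k}$ | $M^{-1/(2k)}$ | $W^{-1/k}$ |
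| Uncapped $\chi^2$, KL or total variation | $1$ | $1$ | $1$ |

The dyadic interpolant has domain $[0,2]$ and is linear between consecutive nodes $1\pm2^{-j}$, $j\ge0$. The upper bounds in the first row include CVaR, which is the case $a=0$, $\rho\ge\rho_{\max}$. If $\phi$ is strictly convex on any interval, then $\omega(\delta)\gtrsim\sqrt\delta$.

**Bounded Losses.** The last row relies on a few points with very large losses. Bounding the losses does not restore the rate $1/W$. Consider the Cressie–Read family on $[0,\infty)$, given by $\phi_k'(s)=(s^{k-1}-1)/(k-1)$ for $k>1$ and $\phi_1'(s)=\log s$. It contains KL at $k=1$ and a multiple of $\chi^2$ at $k=2$.

**Proposition 4.** *Fix $k\ge1$ and $\rho>0$. Consider quadratic losses on $[0,1]$ with $|l_n|\le2$, $|l_n'|\le2$ and $l_n''=1$. For large $W$ and then all large $N$, every method that examines $W$ points has worst-case expected gap*
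$$\gtrsim W^{-\min\{1/2,\,1-1/k\}}\quad(k>1),\qquad\gtrsim1/\log W\quad(k=1).$$
*The constants depend on $k$ and $\rho$.*

For $k>1$, Duchi and Namkoong (2021) attain this exponent in fixed dimension, up to logarithms, without strong convexity. Strong convexity therefore does not improve it.

**In Summary.** One function of the divergence determines both the error of the subsampled gradient and the cost of solving (1). We have not optimized the constants. We have also not determined, for arbitrary $\phi$, the rate at each individual radius or under a bound on the losses.

# Supplement

## A Proofs of Results

Sections A.1–A.3 prove the upper bounds and assume that $\phi$ is bounded. Section A.4 proves the lower bounds, and Section A.5 treats the examples.

### A.1 Sensitivity of the Worst-Case Weights

**Proof of Proposition 1.** Put $\delta=|q-q'|$. The function $V(z,\cdot)$ is concave and upper semicontinuous, hence continuous along segments of $K$. Contracting $q$ and $q'$ toward an interior point does not increase $\delta$, so we may assume both are interior.

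*Removing ties.* Give $\{1,\dots,N\}\times[0,1]$ the uniform measure. For a bounded random variable $Z$, define $V(Z,q)$ with $\mathbb E$ in place of $\langle\cdot\rangle$. The maximum is attained by weak compactness. By Jensen's inequality, the two definitions agree when $Z$ depends only on $n$.

The variable $Z_t(n,x)=z_n+t(z'_n-z_n)+\epsilon x$ has no atoms when $\epsilon>0$. The convex Lipschitz function $t\mapsto V(Z_t,q)$ has derivative $\mathbb E[w(z'-z)]$ for almost every $t$, where $w$ is optimal at $Z_t$. Integrating over $t\in[0,1]$ and letting $\epsilon\to0$ reduces (4) to the following claim: if $Z$ has no atoms and $w,w'$ are optimal at $q,q'$, then

$$\mathbb E|w-w'|\le2\omega(\delta).\tag{5}$$

*Single crossing.* Since $q$ is interior, it has multipliers $(\lambda,\alpha)\in U$. Almost surely $w$ maximizes $s(Z-\lambda)-\alpha\phi(s)$ over $[a,b]$, and $\alpha(r-\mathbb E\phi(w))=0$. Define $(\lambda',\alpha')$ likewise.

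Suppose $\alpha=\alpha'$. The maximizer is nondecreasing in $Z-\lambda$ and is unique outside countably many values of $Z-\lambda$. So $w'-w$ has one sign almost surely, and $\mathbb E|w-w'|=|m-m'|\le\delta$. (Levy et al. use a similar one-sign argument for penalized objectives.)

Otherwise assume $\alpha>\alpha'$ by symmetry. Choose $y$ with $\lambda+\alpha y=\lambda'+\alpha'y=:z_0$. Let $\psi(s)$ be $\phi(s)-ys$ minus its minimum, and let $[s_-,s_+]$ be the zero set of $\psi$. Then $w$ and $w'$ respectively maximize

$$s(Z-z_0)-\alpha\psi(s)\qquad\text{and}\qquad s(Z-z_0)-\alpha'\psi(s).$$

Both maximizers are at least $s_+$ when $Z>z_0$, and at most $s_-$ when $Z<z_0$. Adding the two optimality inequalities gives $\psi(w')\ge\psi(w)$. Hence

$$s_+\le w\le w'\ \text{ on }\{Z>z_0\},\qquad w'\le w\le s_-\ \text{ on }\{Z<z_0\}.$$

*Cost of the movement.* Convexity of $\psi$ now gives, almost surely,

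$$\psi(w')-\psi(w)\ge\psi\big(s_++(w'-w)_+\big)+\psi\big(s_--(w-w')_+\big).$$

Let $h_+=\mathbb E(w'-w)_+$ and $h_-=\mathbb E(w-w')_+$. Since $\alpha>0$, we have $\mathbb E\phi(w)=r$, while $\mathbb E\phi(w')\le r'$. Jensen's inequality yields

$$\psi(s_++h_+)+\psi(s_--h_-)\le r'-r-y(m'-m)\le\delta(1+|y|).$$

Let $h=\min\{h_+,h_-\}$. If $h>0$, then $s_+\in(a,b)$ is a bend point and $y\in\partial\phi(s_+)$. Since $\psi(s_+-h)\le\psi(s_--h)$, we get $\Delta_h(s_+)\le\delta(1+|y|)$. In all cases, therefore, $h\le\omega(\delta)-\delta$. Also $|h_+-h_-|=|m-m'|\le\delta$, so $h_++h_-\le2h+\delta$. This proves (5).

For the last assertion, take directional derivatives in (4) at $z$. For every $v$ with $\|v\|_\infty\le1$, this gives $\min_{w'}\langle(w-w')v\rangle\le2\omega(\delta)$, where $w'$ ranges over the optimizers of $V(z,q')$. The minimax theorem exchanges this minimum with the maximum over $v$. $\square$

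### A.2 Error of the Subsampled Gradient

Let $I_n$ be the indicator of $n\in S$. Put $c_n=I_n/M-1/N$ and $\delta=(1/M-1/N)^{1/2}$.

**Lemma 5.** *For fixed vectors $x_n$ of norm at most one, $\max_k\|\sum_{n\le k}c_nx_n\|$ has $L^2$ norm at most $4\delta$.*

**Proof.** Let $f=M/N$ and $f_n=\mathbb E[I_{n+1}\mid I_1,\dots,I_n]=(M-\sum_{j\le n}I_j)/(N-n)$. Write $Mc_n=(I_n-f_{n-1})+(f_{n-1}-f)$.

The first terms are martingale differences with variance at most $f(1-f)$. By Doob's inequality, they contribute at most $2\sqrt{Nf(1-f)}$ in $L^2$.

The hypergeometric variance formula gives $\mathbb E(f_n-f)^2\le f(1-f)/(N-n)$. By the triangle inequality, the second terms contribute at most $\sqrt{f(1-f)}\sum_{j\le N}j^{-1/2}\le2\sqrt{Nf(1-f)}$. Finally, $\sqrt{Nf(1-f)}/M=\delta$. $\square$

The definitions of $J$ and $V$ give

$$\langle J(z,u)\rangle=\max_{q\in K}\{V(z,q)-u\cdot q\}\qquad(u\in U),\tag{6}$$

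and the supremum on the right is infinite for $u\notin U$. The subsampled problem has multipliers because $w\equiv1$ is strictly feasible.

**Lemma 6.** *Fix $z$, and let $u$ be the multipliers of the subsampled problem with radius $\rho+\eta$. Its weights extend to a vector $w\in[a,b]^N$ that is nondecreasing in $z_n$ and optimal for $V(z,q)$ at some $q\in K$. Moreover,*

$$V(z,q')\le V(z,q)+u\cdot(q'-q)\quad\text{for all }q'\in K,\tag{7}$$

*and $|q-\bar q|\le\eta+D\,\Xi$ for a random variable $\Xi$ with $\|\Xi\|_{L^2}\le4\delta$.*

**Proof.** For $n\notin S$, let $w_n$ attain $J(z_n,u)$, keeping equal weights for equal losses. Such maximizers are nondecreasing in $z_n$. Define

$$q=(m,r)=(1,\rho+\eta)-\sum_nc_n\,(w_n,\phi(w_n)).$$

Then $m=\langle w\rangle$, and $r-\langle\phi(w)\rangle$ equals the slack in the subsampled divergence constraint. So $w$ is feasible at $q$, and complementary slackness gives $\langle wz\rangle=\langle J(z,u)\rangle+u\cdot q$. With (6), this proves optimality and (7).

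Order the indices so that $z_1\ge\dots\ge z_N$, and put $\Xi=\max_k|\sum_{n\le k}c_n|$. The sequence $w_n$ has total variation at most $b$, and $\phi(w_n)$ has total variation at most $\phi(a)+\phi(b)$. Since $\sum_nc_n=0$, summation by parts bounds $|q-\bar q|$ as stated. Lemma 5 bounds $\Xi$. $\square$

**Proof of Theorem 2(i).** Apply Lemma 6 to $z=l(\theta)$, with the same ordering. Write $g_n=\nabla l_n(\theta)$ and $w_{N+1}=0$. Then

$$\hat g-\langle wg\rangle=\sum_k(w_k-w_{k+1})\sum_{n\le k}c_ng_n .$$

The coefficients $w_k-w_{k+1}$ are nonnegative and sum to at most $b$. By Lemma 5, this difference has $L^2$ norm at most $4bG\delta$. Proposition 1 and (3) give

$$\operatorname{dist}(\langle wg\rangle,\mathcal G(\theta))\le2G\,\omega(\eta+D\Xi)\le2G\,\omega(\delta+\eta)\,(1+D\Xi/\delta).$$

The total $L^2$ error is at most $(4b+2+8D)\,G\,\omega(\delta+\eta)\le14DG\,\omega(\delta+\eta)$. $\square$

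### A.3 Convergence of Algorithm 1

We use the following result of Lacoste-Julien et al. (2012). Run $T$ projected stochastic subgradient steps of sizes $2/(j+1)$ on a $1$-strongly convex function, using unbiased subgradients with second moment at most $L^2$. Then the average of the first $T$ iterates, with weights proportional to $j$, has expected gap at most $2L^2/(T+1)$.

**Proof of Theorem 3(i).** Take $G=c=1$. Let $\theta^*$ minimize $R$, and put $e_t=\|\theta_t-\theta^*\|$ and $E_t=\mathbb ER(\theta_t)-R(\theta^*)$. Since $R$ is $1$-strongly convex, $\mathbb Ee_t^2\le2E_t$. Assumption 1 forces $\operatorname{diam}\Theta\le2$, so $E_0\le2$.

Fix an epoch $t$. Let $q_t$ be given by Lemma 6 for the subsample in Step 2, and put $d_t=|q_t-\bar q|$ and $Y=1+d_t/\delta_t$. Then $\mathbb EY^2\le(1+4D)^2\le25D^2$. By (3),

$$\omega(x+d_t)\le\omega_t\,(Y+x/\delta_t)\qquad(x\ge0).\tag{8}$$

*The inner loop.* In the coordinates $\xi=(\sqrt\beta\,(\theta-\theta_t),\sqrt{\kappa_t}\,(u-u_t))$, Step 3 is the cited method applied to

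$$\Phi(\theta,u)=\langle J(l(\theta),u)\rangle+u\cdot\bar q+\tfrac12\|\xi\|^2 .$$

The first two terms are jointly convex because $a\ge0$. Their sampled subgradients have norm at most $\Gamma$, where $\Gamma^2=D^2(1/\beta+1/\kappa_t)$. Each step is a convex combination of $\xi$ and a vector of norm at most $\Gamma$, followed by projection onto a convex set containing $0$. Hence $\|\xi\|\le\Gamma$ throughout, and we may take $L=2\Gamma$. Conditionally on $\theta_t$ and Step 2, the expected gap in $\Phi$ is at most $8\Gamma^2\delta_t^2\le16D^2\omega_t^2/\beta$.

By (6) and Fenchel duality,

$$\tilde V(z):=\min_{u\in U}\Big\{\langle J(z,u)\rangle+u\cdot\bar q+\frac{\kappa_t}2|u-u_t|^2\Big\}=\max_{q\in K}\Big\{V(z,q)+u_t\cdot(\bar q-q)-\frac{|q-\bar q|^2}{2\kappa_t}\Big\}.\tag{9}$$

Write $z^*=l(\theta^*)$ and $z^+=l(\theta_{t+1})$. We have $\Phi(\theta,u)\ge\tilde V(l(\theta))$ and $\min\Phi\le\tilde V(z^*)+\beta e_t^2/2$. Therefore

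$$\mathbb E\big[\tilde V(z^+)-\tilde V(z^*)\big]\le16D^2\omega_t^2/\beta+\tfrac\beta2\,\mathbb Ee_t^2.\tag{10}$$

*Comparison at $q_t$.* Choosing $q=q_t$ in (9) gives

$$\tilde V(z^+)\ge V(z^+,q_t)+u_t\cdot(\bar q-q_t)-\omega_t^2Y^2/(2\beta).\tag{11}$$

Next apply (7) at $l(\theta_t)$, and transfer it to $z^*$ using (4). For every $q\in K$,

$$V(z^*,q)\le V(z^*,q_t)+u_t\cdot(q-q_t)+2\,\omega(|q-q_t|)\,e_t .$$

Insert this in (9), put $x=|q-\bar q|$, and use (8). Since $\max_x\{2\omega_te_tx/\delta_t-x^2/(2\kappa_t)\}=2\beta e_t^2$, we obtain

$$\tilde V(z^*)\le V(z^*,q_t)+u_t\cdot(\bar q-q_t)+2\omega_tYe_t+2\beta e_t^2.\tag{12}$$

Finally, (4) and (8) give

$$R(\theta_{t+1})-R(\theta^*)\le V(z^+,q_t)-V(z^*,q_t)+2\omega_tYe_{t+1}.\tag{13}$$

*The recursion.* Combine (10)–(13). The terms containing $u_t$ cancel, leaving

$$E_{t+1}\le\mathbb E\Big[\frac{16D^2\omega_t^2}\beta+\frac{5\beta}2e_t^2+\frac{\omega_t^2Y^2}{2\beta}+2\omega_tY(e_t+e_{t+1})\Big].$$

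Use $2\omega_tYe_t\le\beta e_t^2/2+2\omega_t^2Y^2/\beta$ and $2\omega_tYe_{t+1}\le e_{t+1}^2/4+4\omega_t^2Y^2$. With $\beta=1/48$, this yields

$$E_{t+1}\le\tfrac14E_t+8000D^2\omega_t^2 .$$

We have $\omega_0\ge1$, and $\omega_{t-1}^2\le2\omega_t^2$ by (3). Induction gives $E_{t+1}\le16000D^2\omega_t^2$.

Epochs $0,\dots,t$ use fewer than $2^{t+2}$ evaluations. Choose $t$ with $2^{t+2}\le W<2^{t+3}$. Then $\omega_t^2\le8\,\omega(W^{-1/2})^2$, and rescaling restores the factor $G^2/c$. $\square$

### A.4 Lower Bounds

All our examples have $\Theta=[0,1]$ and four types of points, written $\top,\bot,+,-$. Their losses are $\theta^2/2-H\theta/2$ plus, respectively,

$$B,\qquad-B,\qquad\theta,\qquad-\theta,$$

where $B\ge0$ and $0<H\le1$. These losses have $G=2$ and $c=1$, and rescaling gives general $G$ and $c$. By Jensen's inequality, weights may be taken constant on each type.

For type frequencies $\pi$, write

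$$R(\theta)-R(0)=\theta^2/2-H\theta/2+f_\pi(\theta).$$

The function $f_\pi$ is convex, does not depend on $H$, and satisfies $f_\pi(0)=0$ and $f_\pi(\theta)\le\theta$. If $\pi_+=\pi_-$, then $f_\pi\ge0$ by symmetry.

Let $\mathcal W_\pi$ be the set of feasible weights that maximize $\pi_\top w_\top-\pi_\bot w_\bot$, and let $A_\pi=\max_{\mathcal W_\pi}(\pi_+w_+-\pi_-w_-)$. Then

$$f_\pi(\theta)\ge A_\pi\theta\ \text{ for all }B,\qquad f_\pi(\theta)\to A_\pi\theta\ \text{ as }B\to\infty.\tag{14}$$

The inequality is immediate. For the limit, an optimizer $w$ at $\theta$ satisfies $f_\pi(\theta)\le\theta(\pi_+w_+-\pi_-w_-)$, and its cluster points as $B\to\infty$ lie in $\mathcal W_\pi$.

The next lemma is Le Cam's two-point method in the form we need.

**Lemma 7.** *Let $0<\tau\le H/4$. Suppose $\pi^0_+=\pi^0_-$, $f_{\pi^0}(\tau)\le H\tau/8$, and $f_{\pi^1}(\theta)\ge H\theta$ on $[0,1]$. Suppose the $W$-fold products of $\pi^0$ and $\pi^1$ are within total variation $1/2$. For all large $N$, a method that examines $W$ points then has worst-case expected gap at least $H\tau/20$. Its worst-case mean squared error for $\mathcal G(\tau/2)$ is at least $H^2/20$.*

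**Proof.** Let $R_0,R_1$ be the two objectives. For every $\theta$,

$$R_1(\theta)-R_1(0)\ge H\theta/2,\qquad R_0(\theta)-R_0(\tau)\ge-H\theta/2+H\tau/4 .$$

So the two gaps sum to at least $H\tau/4$. By convexity, the subgradients at $\tau/2$ are at most $H/4$ for $f_{\pi^0}$ and at least $H$ for $f_{\pi^1}$. So the two squared errors sum to at least $9H^2/32$. Under independent sampling, the two laws of the observations share mass at least $1/2$. This gives the worst-case bounds $H\tau/16$ and $9H^2/128$.

Now take randomly shuffled datasets whose frequencies tend to $\pi^0$ and $\pi^1$, with the same zero entries. Adaptive queries amount to sampling without replacement, and the law of $W$ such draws tends to the product law. The objectives converge uniformly, because $w\equiv1$ is strictly feasible. The slightly smaller stated constants therefore hold for large $N$. $\square$

**Bounded $\phi$.** Let $p=\min\{1-a,b-1\}/(2(b-a))$. Given a bend point $s$, set

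$$\pi^0_\pm=\frac p2,\qquad\pi^0_\top=\frac{1-a-p(s-a)}{b-a},\qquad\pi^0_\bot=\frac{b-1-p(b-s)}{b-a},$$

$$\rho=\pi^0_\top\phi(b)+\pi^0_\bot\phi(a)+p\,\phi(s).$$

Both $\pi^0_\top$ and $\pi^0_\bot$ are at least $p$. The weights $(b,a,s,s)$ have mean one and use the whole radius. Every element of $\mathcal W_{\pi^0}$ therefore has the form $(b,a,s+x,s-x)$ with $\Delta_{|x|}(s)\le0$. As $s$ is a bend point, $x=0$. Thus $A_{\pi^0}=0$.

A small shortage of the two extreme types frees part of the radius, which can then separate $w_+$ from $w_-$.

**Lemma 8.** *For $0<\epsilon\le p/8$, there are a bend point $s$ and a number $H\gtrsim\omega(\epsilon)$ with the following property. Suppose*

$$\pi_\top=\pi^0_\top-\epsilon_1,\qquad\pi_\bot=\pi^0_\bot-\epsilon_2,\qquad\epsilon_1,\epsilon_2\in[\epsilon,2\epsilon],\qquad\pi_\pm\ge p/4.\tag{15}$$

*Then at every radius at least $\rho$, we have $A_\pi\ge H+\mu(\pi_+-\pi_-)$, where $\mu$ depends on $\pi$ only through $\epsilon_1$ and $\epsilon_2$.*

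**Proof.** Let $\sigma=\min\{\phi(a),\phi(b),1-a,b-1\}\le1$. By (2) and (3), we can choose a bend point $s$, a slope $y\in\partial\phi(s)$ and $h\ge0$ with

$$\Delta_h(s)\le\sigma\epsilon(1+|y|),\qquad h+\sigma\epsilon\ge\sigma\omega(\epsilon)/2 .$$

Put $H=\max\{ph/4,\ \epsilon(b-a)\}$, so that $H\gtrsim\omega(\epsilon)$.

Let $\psi\ge0$ be $\phi$ minus its supporting line of slope $y$ at $s$. That line is nonpositive at $1$. Hence $\psi(a)\ge\phi(a)+y(1-a)$ if $y\ge0$, and $\psi(b)\ge\phi(b)+|y|(b-1)$ if $y<0$. In either case $\psi(a)+\psi(b)\ge\sigma(1+|y|)$.

Weights $(b,a,w_+,w_-)$ are feasible, and so lie in $\mathcal W_\pi$, whenever

$$\pi_+w_++\pi_-w_-=ps+\epsilon_1b+\epsilon_2a,\qquad\pi_+\psi(w_+)+\pi_-\psi(w_-)\le\epsilon_1\psi(b)+\epsilon_2\psi(a).\tag{16}$$

If $H=\epsilon(b-a)$, take $w_+=s+\epsilon_1(b-s)/\pi_+$ and $w_-=s-\epsilon_2(s-a)/\pi_-$. Convexity gives (16), and $\pi_+w_+-\pi_-w_-\ge H+s(\pi_+-\pi_-)$.

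Otherwise $H=ph/4>\epsilon(b-a)$. Let $\mu=(ps+\epsilon_1b+\epsilon_2a)/(p+\epsilon_1+\epsilon_2)$, so that $|\mu-s|\le2\epsilon(b-a)/p\le h/2$. Take $w_\pm=\mu\pm ph/(8\pi_\pm)$. Both lie in $[s-h,s+h]$, where $\psi\le\Delta_h(s)\le\epsilon(\psi(a)+\psi(b))$. So (16) holds, and $\pi_+w_+-\pi_-w_-=H+\mu(\pi_+-\pi_-)$. $\square$

**Proof of Theorems 2(iii) and 3(ii) for bounded $\phi$.** For Theorem 2, put $W=M$. Apply Lemma 8 with $\epsilon=pW^{-1/2}/8$, so that $H\gtrsim\omega(W^{-1/2})$ by (3). Define $\pi^1$ by $\epsilon_1=\epsilon_2=\epsilon$ and $\pi^1_\pm=p/2+\epsilon$. Then $f_{\pi^1}(\theta)\ge H\theta$, which also shows $H\le1$.

Set $\tau=H/4$. By (14), $f_{\pi^0}(\tau)\le H\tau/8$ for large $B$. Also $\mathrm{KL}(\pi^1\|\pi^0)\le\chi^2(\pi^1\|\pi^0)\le6\epsilon^2/p$. By Pinsker's inequality, the products are within total variation $\sqrt{3p/64}<1/2$. Lemma 7 applies. $\square$

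**Proof of Theorem 2(ii) for bounded $\phi$.** Use the same $\epsilon$, $s$ and $H$, with $W=M$. Take datasets whose frequencies tend to $\pi^0$ and which have equally many points of types $+$ and $-$. Let $\hat\pi$ be the subsample frequencies, and let $\mathcal E$ be the event that they satisfy (15).

All entries of $\pi^0$ are at least $p/2$, so the multinomial central limit theorem holds uniformly in $s$. It gives $\mathbb P(\mathcal E)\ge c_\phi>0$ for $M\ge M_0(\phi)$ and large $N$.

At radius $\rho+\eta$, we have

$$A_{\hat\pi}\ge H\mathbf 1_{\mathcal E}+\hat\mu\,(\hat\pi_+-\hat\pi_-),$$

where $\hat\mu$ is unchanged when $+$ and $-$ are swapped. On $\mathcal E$ this is Lemma 8. Off $\mathcal E$, let $\hat\mu$ be the common value $w_+=w_-$ in an element of $\mathcal W_{\hat\pi}$ chosen as a function of $(\hat\pi_\top,\hat\pi_\bot)$. By symmetry, $\mathbb EA_{\hat\pi}\ge c_\phi H$.

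Take $\theta=1/2$ and subtract $\theta-H/2$ from all gradients. Then $\hat g$ is a subgradient of $f_{\hat\pi}$, so $\hat g\ge A_{\hat\pi}$ by (14). By convexity, every element of $\mathcal G(1/2)$ is at most $2f_{\pi^0}(1)+o(1)$ as $N\to\infty$. This is below $c_\phi H/2$ for large $B$ and $N$. The bias is therefore at least $c_\phi H/2$. $\square$

For Remark 1, take $s=1$ and $p=1-\rho/\rho_{\max}$. All four frequencies are then positive constants. The same proofs apply with $\epsilon$ a sufficiently small multiple of $W^{-1/2}$.

**Proof of the lower bounds for unbounded $\phi$.** We hide a rare type, as Duchi and Namkoong (2021) and Li (2026) do in their lower bounds. Fix any $\rho>0$. Choose $H_0\in(0,1/2]$ so that $1\pm H_0$ are interior to the domain of $\phi$ and $\phi(1\pm H_0)\le\rho$. Let $\pi^1_\pm=1/2$, so that $f_{\pi^1}(\theta)\ge H_0\theta$.

The function $\phi$ tends to infinity at one end of its domain. Call $\top$ the rare type if this happens at the right end, and $\bot$ otherwise. Let $\pi^0$ give the rare type a frequency $\epsilon\le\min\{1/(2W),H_0/32\}$ and split the rest equally between $+$ and $-$. All elements of $\mathcal W_{\pi^0}$ share the same rare weight $x$ and the same mean $\mu$ of $w_+$ and $w_-$.

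*Case $|\mu-1|\le H_0/16$.* The weights $(x,\mu,\mu)$ use the whole radius, since otherwise $x$ could move farther from $1$. So every element of $\mathcal W_{\pi^0}$ has $w_\pm=\mu\pm\zeta$ with $\phi$ affine between these two values. Since $\phi$ is not affine near $1$, we have $|\zeta|\le|\mu-1|$. Thus $A_{\pi^0}\le H_0/16$. For large $B$, Lemma 7 applies with $H=H_0$ and $\tau=H/4$.

*Case $|\mu-1|>H_0/16$.* The rare type must be $\top$, because a rare $\bot$ gives $0\le\mu-1\le2\epsilon$. Hence $\epsilon x\ge1-\mu>H_0/16$. We now use a different pair, with $B=0$. Let $\pi^0$ consist entirely of type $\top$, and let $\pi^1$ replace a fraction $\epsilon$ by type $+$. Then $f_{\pi^0}=0$ and $f_{\pi^1}(\theta)\ge\epsilon x\theta$. Lemma 7 applies with $H=H_0/16$ and $\tau=H/4$.

This proves Theorems 2(iii) and 3(ii). For Theorem 2(ii), note that $|\hat g|\le2$ and that $\epsilon$ may be arbitrarily small. The means of $\hat g$ at $\tau/2$ on the two datasets can then be made arbitrarily close, uniformly in $\eta$. Their targets remain at least $3H_0/64$ apart. $\square$

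### A.5 Specific Divergences

**Proof of Proposition 4.** Take $B=1$, so that $|l_n|\le2$. Suppose that $\pi^0_+=\pi^0_-$, and that at $\theta=0$ the optimum has $w_\pm=s$ and multiplier $\alpha>0$, with $s$ in a fixed compact subset of $(0,\infty)$. Let $y=\phi'(s)$, and let $\phi^*$ be the conjugate of $\phi$. Weak duality with the same multipliers gives, for small $\tau/\alpha$,

$$f_{\pi^0}(\tau)\le\pi^0_+\,\alpha\big[\phi^*(y+\tau/\alpha)-2\phi^*(y)+\phi^*(y-\tau/\alpha)\big]\le C\tau^2/\alpha .$$

In Lemma 7 we may therefore take $\tau$ to be a small multiple of $\min\{\alpha,1\}H$. The resulting gap is $\gtrsim\min\{\alpha,1\}H^2$. We apply this to two pairs.

First let $\pi^1_\pm=1/2$ and $H=H_0$ as above, and let $\pi^0$ contain a fraction $\epsilon=1/(2W)$ of type $\top$. Its weight $x$ satisfies $\phi(x)\le2\rho W$. Since $\phi$ is superlinear, $\epsilon x\to0$ and $s\to1$. The optimality conditions give $\alpha=1/(\phi'(x)-\phi'(s))$. This is $\gtrsim W^{-(1-1/k)}$ for $k>1$, and $\gtrsim1/\log W$ for $k=1$.

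Now let $k>1$, and put $\varrho(s)=\phi(0)+(\phi(s)-\phi(0))/s$. This function has positive derivative, vanishes at $1$, and tends to infinity. Choose $s>1$ with $\varrho(s)=\rho$, and let $\pi^0_\pm=1/(2s)$ and $\pi^0_\bot=1-1/s$. The weights $w_\bot=0$ and $w_\pm=s$ are optimal at $\theta=0$, with the constant multiplier $\alpha=1/(\phi'(s)-\phi'(0))$.

Define $\pi^1$ in the same way from $s'=s-\epsilon$, where $\epsilon$ is a small multiple of $W^{-1/2}$. Pinsker's inequality gives the total variation condition. Since $\rho-\varrho(s')\gtrsim\epsilon$, the weights $w_\bot=0$ and $w_\pm=s'\pm h$ are feasible for some $h\asymp\sqrt\epsilon$. So we may take $H=h/s'\asymp W^{-1/4}$, and the gap is $\gtrsim W^{-1/2}$. $\square$

**Values of $\omega$.** In each bounded example, the lower bound on $\omega$ comes from $s=1$ or from the term $\delta$ in (2). The upper bounds are as follows.

- With finitely many linear pieces, $\Delta_h(s)$ at a bend point is at least $h$ times the smallest jump in slope.
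- For $|s-1|^k$ with $k\ge2$, we have $\Delta_h(s)\ge2h^k$, and the slopes are bounded.
- For capped KL, $\Delta_h(s)\ge h^2/(2s)$, and $s(1+|\log s|)$ is bounded.
- For the dyadic interpolant, the slopes are bounded and $\Delta_h(1)\asymp h^k$. At a node at distance $x$ from $1$, the slope jumps by an amount $\asymp x^{k-1}$, so $\Delta_h(s)\gtrsim h^k$ for $h\le2x$. For $h>2x$, the identity $\Delta_h(s)=\int(h-|v-s|)_+\,d\phi'(v)$ gives $\Delta_h(s)\ge\Delta_{h/2}(1)\gtrsim h^k$.

Finally, suppose a bounded $\phi$ is strictly convex on an interval. Every interior point of that interval is a bend point, and $\phi$ is twice differentiable at almost all of them. At such a point $\Delta_h(s)=O(h^2)$, so $\omega(\delta)\gtrsim\sqrt\delta$ for $\delta\le1$. $\square$
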